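# Four Phases and a Low-Degree Barrier in Testing Residual Correlations Between Two High Dimensional Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Kang (2016) test whether two brain regions are connected by regressing each component on the others in its region and taking the largest correlation between the two sets of residuals. We ask how small this correlation can be and still be detected. We consider $n$ Gaussian scans, $q=n^a$ components per region with $a>1$, and well-conditioned within-region precision matrices with at most $k=n^b$ nonzero off-diagonal entries per row, $b<1$. For $a\ge 3/2$, the minimax separation is, up to a factor $n^{o(1)}$,
$$n^{-1/2}+\frac{\{k\min(k,q^{1/2})\}^{1/2}}{n}+\Big(\frac kn\Big)^{3/2}.$$
It has four phases when $a<2$. For every $a>1$, no test attains the rate $(\log q/n)^{1/2}$ once $b>1/2$. In that range a polynomial-time test attains $k\log q/n$, and low-degree polynomials cannot improve on this by a power of $n$. Exhaustive search improves on it by a power of $n$ exactly when $b>a/2$.

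## 1. Introduction

A functional brain network joins two anatomic regions when their signals are dependent. In an fMRI study a region can carry many more signals than there are scans, so each edge rests on a high dimensional test. Xie and Kang (2016) proposed two such tests. Test I uses the largest correlation between the components of two regions. Test II first regresses each component on the rest of its region, and then uses the largest correlation between the residuals.

Let $n$ be the number of scans, $q$ the number of components per region, and $k$ the largest number of nonzero coefficients in these regressions. Theorems 6 and 7 of Xie and Kang, with their Propositions 2–4, state that Test II detects residual correlations at the optimal rate $(\log q/n)^{1/2}$, for $k$ as large as $n$ divided by a power of $\log q$. (Their Theorem 6 invokes a Condition (C2.4) that the arXiv text does not state. We read it as (C2.3).) Their lower bound uses identity covariance within regions, so it does not reflect the cost of the regressions.

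That cost is well understood for a single parameter when $k$ is small. Ren et al. (2015) found the rate $n^{-1/2}+k\log q/n$ for one entry of a sparse precision matrix. Cai and Guo (2017) and Bradic, Fan and Zhu (2022) found it for one regression coefficient. These lower bounds assume $k\le q^c$ with $c<1/2$. Xie and Huang (2026) study separation rates and computational barriers for a linear functional in one sparse regression, with a link to sparse canonical correlation analysis. Kong and Valiant (2018) and Lu (2026) treat regression functionals without sparsity. For independence of two blocks, limits are known when the signal is measured by the Frobenius norm (Ramdas et al. 2016) or by a sparse canonical correlation (Gao, Ma and Zhou 2017).

These results do not settle the problem behind Test II. Its null hypothesis sets a whole cross-covariance matrix to zero, while its alternative constrains a single residual correlation. A test may therefore reject because it has detected the *source of the bias* in the estimated residual correlation. Moreover, the regression errors of the two regions interact.

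In this article we determine the minimax exponent for all $q=n^a$ with $a\ge3/2$ and all $k=n^b$ with $b<1$. Beyond $k=q^{1/2}$, the rate $k/n$ gives way first to $k^{1/2}q^{1/4}/n$ and then to $(k/n)^{3/2}$. For every $a>1$, we show that the guarantee stated for Test II cannot hold for any test when $b>1/2$. We also show that low-degree polynomials are limited to the rate $k/n$ throughout that range. This is evidence of a computational gap, although the alternative is defined by one large entry.

Section 2 sets up the problem, and Section 3 gives two tests. Section 4 states the upper and lower bounds. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Model and Hypotheses

We observe $n$ independent copies of a centered Gaussian vector $(X,Y)\in\mathbb R^q\times\mathbb R^q$ with covariance
$$\Sigma=\begin{pmatrix}\Sigma_1&\Sigma_{12}\\ \Sigma_{12}^{\mathsf T}&\Sigma_2\end{pmatrix}.$$
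An unknown mean would cost one scan. Write $\Omega_v=\Sigma_v^{-1}=(\omega_{v,ij})$, and let $e_i$ be the coordinate vectors. The residuals of the within-region regressions are $\theta_i^{\mathsf T}X$ and $\phi_j^{\mathsf T}Y$, where $\theta_i=\Omega_1e_i/\omega_{1,ii}$ and $\phi_j=\Omega_2e_j/\omega_{2,jj}$. Their correlation is
$$\rho_{ij}=\frac{(\Omega_1\Sigma_{12}\Omega_2)_{ij}}{(\omega_{1,ii}\,\omega_{2,jj})^{1/2}}.$$

Both hypotheses below are subject to the following condition, in which $c_0>1$ is fixed.

**(C1)** For $v=1,2$, the eigenvalues of $\Sigma_v$ lie in $[1/c_0,c_0]$, and each row of $\Omega_v$ has at most $k$ nonzero off-diagonal entries.

We test
$$H_0:\ \Sigma_{12}=0\qquad\text{versus}\qquad H_1(\rho):\ \max_{i,j}|\rho_{ij}|\ge\rho .$$
This alternative is the class $\mathcal U^{(2)}$ of Xie and Kang with a general separation $\rho$. As there, $\Sigma_{12}$ is otherwise unrestricted. The minimax risk is
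$$\mathcal R_n(\rho)=\inf_\psi\Big\{\sup_{H_0}P(\psi=1)+\sup_{H_1(\rho)}P(\psi=0)\Big\}.$$

## 3. Testing Procedures

Put $\tau=(\log q/n)^{1/2}$, and split the scans into three parts of size $m=\lfloor n/3\rfloor$. On the first part, fit every within-region regression by the Lasso, with penalty a large constant times $\tau$, and keep the $k$ largest coefficients. This gives $\hat\theta_i$ and $\hat\phi_j$. Let $\hat\Sigma_{12}$ and $\check\Sigma_{12}$ be the uncentered sample cross-covariances of the second and third parts. Define
$$\mathcal A=\{e_i,\ \hat\theta_i/|\hat\theta_i|_2: i\le q\},\qquad \mathcal B=\{e_j,\ \hat\phi_j/|\hat\phi_j|_2: j\le q\}.$$

### 3.1 Test A: Components and Residuals Together

For a large constant $C_0$, Test A rejects when
$$T_1=\max_{u\in\mathcal A,\,v\in\mathcal B}|u^{\mathsf T}\hat\Sigma_{12}v|>C_0\tau .$$
It examines the pairs used by Tests I and II, and also the mixed pairs made of one component and one residual. It runs in polynomial time.

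### 3.2 Test B: Adding a Quadratic Statistic and a Scan

Let
$$T_2=\max\Big\{\max_{v\in\mathcal B}\langle\hat\Sigma_{12}v,\check\Sigma_{12}v\rangle,\ \max_{u\in\mathcal A}\langle\hat\Sigma_{12}^{\mathsf T}u,\check\Sigma_{12}^{\mathsf T}u\rangle\Big\}.$$
Let $T_3$ be the maximum of $u^{\mathsf T}\hat\Sigma_{12}v$ over unit vectors with at most $2k$ nonzero entries each. Test B rejects when
$$T_1>C_0\tau,\qquad\text{or}\qquad T_2>C_0(q\log q)^{1/2}/n,\qquad\text{or}\qquad T_3>C_0k^{1/2}\tau .$$
Statistics like $T_2$ are familiar from detection in dense regression (Ingster, Tsybakov and Verzelen 2010). The scan $T_3$ comes from sparse canonical correlation analysis, and we compute it by exhaustive search.

## 4. Theory

We write $|\cdot|_r$ for vector norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. For a random variable, $\|\cdot\|_d$ is the $L^d$ norm. The constants $c,C$ may change from line to line and do not depend on $n$ or $d$.

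### 4.1 Asymptotic Properties for Tests A and B

**Theorem 1.** *Suppose that (C1) holds, $k\ge1$, $q\to\infty$ and $k\log q=o(n)$. Fix $M>0$. The tuning constants and $C$ can be chosen, depending only on $c_0$ and $M$, so that both error probabilities are uniformly $O(q^{-M})$*

*(a) for Test A, when $\rho\ge C(\tau+k\tau^2)$;*

*(b) for Test B, when*
$$\rho\ge C\Big[\tau+\min\Big\{k\tau^2,\ \frac{k^{1/2}\tau(q\log q)^{1/4}}{n^{1/2}}\Big\}+(k\tau^2)^{3/2}\Big].$$

Since $M$ is arbitrary, either test controls the family-wise error rate over all pairs of regions at the same separation, provided the number of regions is at most a power of $q$.

### 4.2 Lower Bounds for All Tests

The remaining results use polynomial growth.

**(C2)** $q=\lceil n^a\rceil$ and $k=\lceil n^b\rceil$, for fixed $a>1$ and $0\le b<1$.

**Theorem 2.** *Suppose that (C1) and (C2) hold, and let*
$$\rho_L=n^{-1/2}+\frac{\min(k,q^{1/2})}{n}+\Big\{\frac{\min(k,q^{2/3})}{n}\Big\}^{3/2}+\mathbf 1\{a\ge3/2,\ b>a/2\}\,\frac{k^{1/2}q^{1/4}}{n}.$$
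*Then $\mathcal R_n(n^{-\delta}\rho_L)\to1$ for every $\delta>0$.*

Comparing the two theorems gives the main result.

**Corollary 1.** *Suppose that (C1) and (C2) hold with $a\ge3/2$, and define*
$$\rho^*=\begin{cases} n^{-1/2}, & b\le 1/2,\\ k/n, & 1/2<b\le a/2,\\ k^{1/2}q^{1/4}/n, & a/2<b<1/2+a/4,\\ (k/n)^{3/2}, & b\ge 1/2+a/4.\end{cases}$$
*Then $\mathcal R_n(n^{\delta}\rho^*)\to0$ and $\mathcal R_n(n^{-\delta}\rho^*)\to1$ for every $\delta>0$. For $1<a<3/2$, the same conclusion holds if $b\le a/2$ or $1/2+a/4\le b\le 2a/3$.*

For $b>1/2$, the bound $\rho_L$ exceeds $n^{-1/2}$ by a power of $n$. Our least favorable matrices satisfy $\|\Sigma-I\|=O(n^{-c})$. They therefore meet Conditions (C2.1) and (C2.2) of Xie and Kang, as well as the sparsity assumption of their Propositions 3 and 4. Hence the size and power guarantees stated for Test II cannot both hold uniformly in this range, whichever regression estimator is used. By Theorem 1, the stated rate is attainable when $k=O\{(n/\log q)^{1/2}\}$.

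### 4.3 A Lower Bound for Low-Degree Polynomials

Failure of low-degree polynomials is a standard form of evidence for computational hardness (Kunisky, Wein and Bandeira 2019). It is not a proof against all efficient algorithms.

**Theorem 3.** *Suppose that (C1) and (C2) hold with $b>1/2$, and fix $\delta>0$. There are a constant $c>0$ and priors supported on $H_0$ and on $H_1(n^{-\delta}k/n)$ whose mixtures $P_0$ and $P_1$ satisfy*
$$\sup_f\frac{|E_1f-E_0f|}{(\operatorname{Var}_0f)^{1/2}}\to0 .$$
*The supremum is over nonconstant polynomials in the data of degree at most $n^c$.*

Thus, for every $a>1$, the dividing line is $k=q^{1/2}$. If $b\le a/2$, Test A has the optimal exponent among all tests. If $b>a/2$ and $\delta$ is small, Test B distinguishes the priors of Theorem 3 with vanishing error, while low-degree polynomials do not separate them.

## 5. Discussion

The fourth phase, and the barrier at $k/n$ for $b>a/2$, both require the regressions to be unknown in both regions. If $\Omega_2$ is known, the last two terms of decomposition (4) below vanish. The polynomial-time statistics $T_1$ and $T_2$ then attain the bound of Theorem 1(b) without its last term.

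We have not determined the minimax exponent when $1<a<3/2$ and $b>a/2$, outside the strip given in Corollary 1. There Theorems 1 and 2 leave a gap. Our lower bounds also do not identify logarithmic factors.

## Appendix A: Proof of Main Theorems

### A.1 Proof of Theorem 1

Each event below has probability $1-O(q^{-M})$, uniformly under (C1).

We use one standard fact about the Lasso. Consider a Gaussian design with eigenvalues in $[1/c_0,c_0]$, independent Gaussian noise of bounded variance, and $k$-sparse coefficients with $k\log q=o(n)$. With penalty a large multiple of $\tau$, the $\ell_2$ error is at most $Ck^{1/2}\tau$ with probability $1-O(q^{-M-1})$ (Bickel, Ritov and Tsybakov 2009; Raskutti, Wainwright and Yu 2010).

Keeping the $k$ largest coefficients at most doubles this error. Hence $\gamma_i=\theta_i-\hat\theta_i$ and $\gamma_j'=\phi_j-\hat\phi_j$ are $2k$-sparse, with $\ell_2$ norms at most $Ck^{1/2}\tau$ and $\ell_1$ norms at most $Ck\tau$. The norms $|\hat\theta_i|_2$ and $|\hat\phi_j|_2$ are bounded. We condition on the first part of the data.

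Bernstein's inequality gives $P\{|u^{\mathsf T}(\hat\Sigma_{12}-\Sigma_{12})v|>x\}\le2e^{-cnx^2}$ for unit vectors $u,v$ and $x\le1$. Take a union bound over $\mathcal A\times\mathcal B$, and another over $1/4$-nets of the sparse spheres, which involve at most $(9q)^{4k}$ pairs. This yields
$$|u^{\mathsf T}(\hat\Sigma_{12}-\Sigma_{12})v|\le C\tau\quad\text{for }u\in\mathcal A,\ v\in\mathcal B, \tag{1}$$
$$|u^{\mathsf T}(\hat\Sigma_{12}-\Sigma_{12})v|\le Ck^{1/2}\tau\quad\text{for }2k\text{-sparse unit }u,v. \tag{2}$$

Fix $v\in\mathcal B$, and let $y\in\mathbb R^m$ hold the values of $v^{\mathsf T}Y$ on the second part. Regressing $X$ on $v^{\mathsf T}Y$ gives
$$\hat\Sigma_{12}v=\frac{|y|_2^2}{m\,v^{\mathsf T}\Sigma_2v}\,\Sigma_{12}v+\frac{|y|_2}{m}Z,$$
where $Z$ is centered Gaussian, independent of $y$, with covariance at most $c_0I$. The vector $\check\Sigma_{12}v$ is an independent copy. By Gaussian and chi-square tail bounds, for all $v\in\mathcal B$,
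$$\langle\hat\Sigma_{12}v,\check\Sigma_{12}v\rangle=\kappa_v|\Sigma_{12}v|_2^2+O\{\tau|\Sigma_{12}v|_2+(q\log q)^{1/2}/n\},\qquad \tfrac14\le\kappa_v\le4. \tag{3}$$
The same holds with the regions exchanged. By (1)–(3), both tests accept under $H_0$ if $C_0$ is large.

For the power, note that $|\rho_{ij}|\le c_0|\theta_i^{\mathsf T}\Sigma_{12}\phi_j|$ and
$$\theta_i^{\mathsf T}\Sigma_{12}\phi_j=\hat\theta_i^{\mathsf T}\Sigma_{12}\hat\phi_j+\gamma_i^{\mathsf T}\Sigma_{12}\hat\phi_j+\hat\theta_i^{\mathsf T}\Sigma_{12}\gamma'_j+\gamma_i^{\mathsf T}\Sigma_{12}\gamma'_j. \tag{4}$$

Suppose Test A accepts. By (1), the first term is $O(\tau)$, and so are $|\Sigma_{12}\hat\phi_j|_\infty$ and $|\Sigma_{12}^{\mathsf T}\hat\theta_i|_\infty$. The two middle terms are then $O(k\tau^2)$. So is the last, because $\|\Sigma_{12}\|\le c_0$.

Suppose Test B accepts. Then (3) also bounds $|\Sigma_{12}\hat\phi_j|_2$ and $|\Sigma_{12}^{\mathsf T}\hat\theta_i|_2$ by $C(q\log q)^{1/4}n^{-1/2}$. The Cauchy–Schwarz inequality gives the second bound on the middle terms. By (2), the last term is $O\{(k\tau^2)^{3/2}\}$.

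In either case, acceptance contradicts $H_1(\rho)$ when $C$ is large. ∎

### A.2 Three Lemmas

For a power series $p=\sum_\gamma p_\gamma U^\gamma$ in the entries of a matrix $U$ with $n$ rows, put $\|p\|_H^2=\sum_\gamma\gamma!\,p_\gamma^2$. The first lemma compares a covariance model with a mean model. Cai and Wu (2020) use a related comparison of $\chi^2$ divergences.

**Lemma 1.** *For any tensor $Q$ of order $2d$,*
$$\|\langle Q,(U^{\mathsf T}U)^{\otimes d}\rangle\|_H^2\le2^d\,d!\,(n+2d)^d\,\|Q\|_F^2 .$$

Call the first component of each region its *hub*. Given random parameters $\beta,\beta'\in\mathbb R^{q-1}$ and a random symmetric matrix $\Delta$, generate each scan as
$$X=(\xi,\ \xi\beta+Z),\qquad Y=(\xi',\ \xi'\beta'+Z'),\qquad (Z,Z')\sim N(0,I+\Delta). \tag{5}$$
Here $\xi,\xi'$ are standard normal and independent of each other and of $(Z,Z')$. Let $P_\Delta$ be the mixture law of the $n$ scans. Let $P_{\rm ref}$ be the mixture with the same law of $(\beta,\beta')$ and with $\Delta=0$.

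Introduce the side information $z=2n^{1/2}(\beta,\beta')+N(0,I)$. A tilde denotes a second copy of the random parameters, drawn independently from their conditional law given $z$. For a matrix $H$ determined by the parameters, put
$$\Lambda_d(H)=\|\langle H,\tilde H\rangle\|_d .$$

**Lemma 2.** *Let $\Delta=H_1+\dots+H_r$ with $r$ fixed. Suppose that $\|\Delta\|\le1/8$ and $\|\Delta\|_F^2\le F$ always, where $F=F_n\ge1$. Suppose also that, for some $\zeta_n\to0$ and every $i$,*
$$\Lambda_d(H_i)\le\zeta_n\min(d/n,1)\qquad(1\le d\le20nF). \tag{6}$$
*Then the total variation distance between $P_\Delta$ and $P_{\rm ref}$ tends to zero.*

**Lemma 3.** *Suppose that the non-hub coordinates of a region carry i.i.d. labels, independent of those in the other region. Let $\mu_j=2n^{1/2}\beta_j$ and $f_j$ be fixed functions of the $j$th label, with $|\mu_j|\le1$ and $P(\mu_j=0)\ge1/2$. Then*
$$\|\langle f,\tilde f\rangle\|_d\le2q\sum_{i\ge0}\frac{(Ef_1\mu_1^i)^2}{i!}+C(qd)^{1/2}Ef_1^2+Cd\sup f_1^2 .$$

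The lemmas are proved in Appendix B. As a special case of Lemma 3,
$$\|\langle f,\tilde f\rangle\|_d\le C(x^2/q+d)\qquad\text{if } |f_1|\le1\text{ and }P(f_1\ne0)\le x/q. \tag{7}$$

### A.3 Proof of Theorem 2

It suffices to treat the four terms of $\rho_L$ separately. For the first, compare $\Sigma=I$ with the matrix that has one cross-correlation of size $o(n^{-1/2})$. The Kullback–Leibler divergence tends to zero. This term dominates when $b\le1/2$, so assume $b>1/2$.

Put $\epsilon=n^{-\eta}$, where $0<\eta<\min(\delta/5,\ b-1/2,\ 1-b)$. Each remaining construction has the form (5) with $\Delta_{22}=0$. Writing $\Gamma=I+\Delta_{11}$, we have
$$\Omega_1=\begin{pmatrix}1+\beta^{\mathsf T}\Gamma^{-1}\beta&-\beta^{\mathsf T}\Gamma^{-1}\\-\Gamma^{-1}\beta&\Gamma^{-1}\end{pmatrix},\qquad e_1^{\mathsf T}\Omega_1\Sigma_{12}\Omega_2=\big(\beta^{\mathsf T}\Gamma^{-1}\Delta_{12}\beta',\ -\beta^{\mathsf T}\Gamma^{-1}\Delta_{12}\big). \tag{8}$$

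In each case we specify an event $\mathcal G$ with $P(\mathcal G)\to1$, and we set all pieces of $\Delta$ to zero outside it. On $\mathcal G$ we will have $\|\Sigma-I\|=O(\epsilon)$, condition (C1), and a residual correlation at least $c\epsilon^5$ times the term under study.

The null prior is the same construction with $\Delta_{12}=0$. Once (6) is checked for every piece, both mixtures are within $o(1)$ of $P_{\rm ref}$, and hence of each other. The risk then tends to one. Note that $P_{\rm ref}$ need not satisfy (C1), and that $\Lambda_d(H^{\mathsf T})=\Lambda_d(H)$.

**Step 1: one star.** This adapts the construction of Ren et al. (2015). Let $h=\min(\epsilon k,q^{1/2})$. Let $s\in\{0,\pm1\}^{q-1}$ have i.i.d. symmetric entries, each nonzero with probability $h/q$. Take
$$\beta=\frac{\epsilon s}{2n^{1/2}},\qquad\beta'=0,\qquad\Gamma=I,\qquad\Delta_{12}=\frac{\epsilon}{n^{1/2}}\,se_1^{\mathsf T},$$
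and $\mathcal G=\{h/2\le|s|_2^2\le2h\}$.

By (7) and the bound on $|s|_2$, we have $\Lambda_d(\Delta_{12})\le C\epsilon^2\min(d,h)/n$. Thus (6) holds with $F=1$. By (8), one residual correlation has order $\epsilon^2h/n$.

**Step 2: two stars joined through their leaves.** Let $h=\min(\epsilon k,q^{2/3})$. Draw $(s,\beta)$ as in Step 1 with this $h$, and let $(s',\beta')$ be an independent copy. Take
$$\Gamma=I,\qquad \Delta_{12}=\epsilon(nh)^{-1/2}ss'^{\mathsf T}.$$
Let $\mathcal G$ require both support sizes to lie in $[h/2,2h]$. By (7) and independence,
$$\Lambda_d(\Delta_{12})\le\frac{C\epsilon^2}{nh}\Big\{\frac{h^2}{q}+\min(d,h)\Big\}^2\le\frac{C\epsilon^2}{n}\Big\{\frac{h^3}{q^2}+\min(d,h)\Big\}.$$
Since $h^3\le q^2$, (6) holds with $F=1$. By (8), the residual correlation of the two hubs has order $\beta^{\mathsf T}\Delta_{12}\beta'\asymp\epsilon^3(h/n)^{3/2}$.

**Step 3: a star with a hidden second layer.** Now let $a\ge3/2$ and $b>a/2$. Reduce $\eta$ so that $\eta<b-a/2$, and put $h=\epsilon k$. For large $n$,
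$$n^{3/4}\le q^{1/2}\le h\le\epsilon^2n. \tag{9}$$
The idea is to make the hub correlated with about $n$ components while its regression stays sparse. The extra components cancel the evidence that a single star would leave.

*The prior.* Fix an integer $J\ge1/(4\eta)$. Independently give each non-hub coordinate of region 1 a uniform sign and a class. Each of the classes $1,\dots,J$ has probability $h/q$, class $*$ has probability $n/q$, and class $0$ has the remaining probability.

Let $s^{(l)}$ be the signed indicator of class $l$. Write $s=s^{(1)}$ and $t=s^{(*)}$, with supports $S$ and $T$. Put
$$g=\lceil h^2/n\rceil,\qquad\nu=\epsilon(h/n)^{1/2},\qquad w=\nu/g,$$
so that $w^2\le\epsilon^2n/h^3$ and $w^2g\le\epsilon^2/h$.

Each $j\in T$ makes $g$ independent uniform picks from $S$. Let $B_{ji}$ be $wt_js_i$ times the number of times that $j$ picks $i$. Then $B^2=0$ and $Bs=\nu t$. Define
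$$\Gamma=(I+B)(I+B)^{\mathsf T},\qquad\beta_0=\frac{\epsilon}{2n^{1/2}}\sum_{l=1}^Jl\,s^{(l)},\qquad\beta=\beta_0+\frac{\epsilon\nu}{2n^{1/2}}\,t,\qquad\beta'=0 .$$
The vector $\beta$ depends on the labels only. Since $\beta=(I+B)\beta_0$ and $B^{\mathsf T}\beta_0=0$,
$$\Gamma^{-1}=I-B-B^{\mathsf T}+B^{\mathsf T}B,\qquad\Gamma^{-1}\beta=\beta_0. \tag{10}$$

We choose the cross-covariance by moment matching, in the tradition of Lepski, Nemirovski and Spokoiny (1999). Let $x_1,\dots,x_J$ solve the Vandermonde system
$$\sum_{l=1}^Jx_l\,l^{2i-1}=\nu^{2i-2}\qquad(i=1,\dots,J). \tag{11}$$
The $x_l$ are bounded, because the matrix of the system is fixed and $\nu\le1$. Set
$$\Delta_{12}=ue_1^{\mathsf T},\qquad u=\sigma\Big(\sum_{l=1}^Jx_ls^{(l)}-\frac{h}{n\nu}\,t\Big),\qquad\sigma^2=\frac{\epsilon^4q^{1/2}}{nh}.$$

*The good event.* Write $B=\bar B+N$ with $\bar B=\nu ts^{\mathsf T}/|S|$. Then $Ns=0$, and $N$ is centered given the labels. Put $\ell=\log n$, and let $\mathcal G$ be the event that:

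1. the classes $1,\dots,J$ have sizes in $(1\pm1/\ell)h$, and $|T|$ lies in $(1\pm1/\ell)n$;
2. each $i\in S$ is picked at most $3h$ times in total, and at most $\ell$ times by any one $j$;
3. distinct rows of $N$ satisfy $|\langle N_j,N_{j'}\rangle|\le\ell^2w^2g/h^{1/2}$.

The first two requirements hold with probability tending to one by binomial tail bounds. They imply
$$|N_{ji}|\le w\ell,\qquad|N_j|_2^2\le|B_j|_2^2\le w^2g\ell,\qquad\sum_jN_{ji}^2\le Cw^2h\ell. \tag{12}$$

For the third, condition on the labels and on a row $N_{j'}$ satisfying the first two bounds in (12). Then $\langle N_j,N_{j'}\rangle$ is a sum of $g$ independent centered terms bounded by $w^2\ell$, with total variance at most $Cw^4g^2\ell/h$. Since $g/h^{1/2}\ge n^{1/8}$, Bernstein's inequality and a union bound give $P(\mathcal G)\to1$.

On $\mathcal G$, the row and column sums of $B$ give $\|B\|^2\le(wg)(3wh)\le3\epsilon^2$. Also $|\beta|_2\le C\epsilon$ and $|u|_2^2\le C\epsilon^2q^{1/2}/n\le C\epsilon^2$. Hence $\|\Sigma-I\|=O(\epsilon)$. The matrix $B^{\mathsf T}B$ is supported on $S\times S$. By (8) and (10), each row of $\Omega_1$ therefore has at most $Ch\le k$ nonzero entries, and (C1) holds.

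By (8), (10) and the first equation of (11), one residual correlation has order
$$\beta_0^{\mathsf T}u=\{1+o(1)\}\frac{\epsilon\sigma h}{2n^{1/2}}\asymp\frac{\epsilon^3h^{1/2}q^{1/4}}{n}.$$

By (12), $\|\Delta\|_F^2\le C\epsilon^2\ell n/h$, so we may take $F=n/h$. Since $Ns=0$,
$$\Delta_{11}=\bar B+\bar B^{\mathsf T}+\bar B\bar B^{\mathsf T}+N+N^{\mathsf T}+NN^{\mathsf T}.$$
It remains to check (6) for these pieces and for $\Delta_{12}$, when $d\le20n^2/h$.

*The piece $\Delta_{12}$.* By (9), $Eu_1^2\le C\epsilon^2/(nq^{1/2})$ and $\sup u_1^2\le C\sigma^2\le C\epsilon^4/n$. The moment $Eu_1\mu_1^i$ vanishes for even $i$ by sign symmetry, and for odd $i<2J$ by (11). As $|\mu_1|\le J\epsilon$, the first term in Lemma 3 is at most
$$Cq\,\epsilon^{4J}Eu_1^2\le C\epsilon^2/n .$$
Lemma 3 and the bound on $|u|_2$ give $\Lambda_d(\Delta_{12})\le C\epsilon^2\min(d/n,1)$.

*The pieces $\bar B$ and $\bar B\bar B^{\mathsf T}$.* Let $r_s=\min(|\langle s,\tilde s\rangle|/h,2)$ and $r_t=\min(|\langle t,\tilde t\rangle|/n,2)$. The inner products of these two pieces with their copies are at most $C\epsilon^2r_sr_t$ and $C\epsilon^4r_t^2$ in absolute value. This settles $d>n$.

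For $d\le n$, use Lemma 3 and $h/q\le n^{-1/2}$. For $t$, note that $Et_1\mu_1^i$ equals $(n/q)(\epsilon\nu)^i$ for odd $i$ and zero for even $i$. We get
$$\|r_s\|_{2d}\le C\Big\{\frac hq+\min\Big(\frac dh,1\Big)\Big\},\qquad\|r_t\|_{2d}\le C\Big\{\frac hq+\Big(\frac dq\Big)^{1/2}+\frac dn\Big\}\le C\Big(\frac dn\Big)^{1/2}.$$
Thus $\|r_t^2\|_d\le Cd/n$. Since $\min(d/h,1)\le(d/h)^{1/2}$ and $hq\ge n^2$,
$$\|r_sr_t\|_d\le C\Big\{\frac{d^{1/2}}{n}+\frac dq+\frac{d}{(hq)^{1/2}}+\frac dn\Big\}\le\frac{Cd}{n}.$$

*The piece $N$.* Let $I_S=\min(|S\cap\tilde S|,2h)$. Condition on a second copy that lies in $\mathcal G$, and on labels of the first copy that satisfy requirement 1. Dropping the other requirements on the first copy can only increase absolute moments.

Its picks are still independent and uniform, because $z$ depends on the parameters only through the labels. So $\langle N,\tilde N\rangle$ is a sum of independent centered terms, one per pick. By (12), each is bounded by $2w^2\ell$, and the total variance is at most
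$$\frac{w^2g}{|S|}\sum_{i\in S}\sum_j\tilde N_{ji}^2\le\frac{C\epsilon^4\ell\, n}{h^4}\,I_S .$$
The moment form of Bernstein's inequality gives
$$\Lambda_d(N)\le C\epsilon^2\ell\Big\{\frac{(dn\|I_S\|_d)^{1/2}}{h^2}+\frac{dn}{h^3}\Big\}.$$

By (7), $\|I_S\|_d\le C(h^2/q+d)$. The expression in braces is then $O(d/n)$, because $qh^2\ge n^3$, $h^4\ge n^3$ and $h^3\ge n^2$. It is also $O(1)$, because $I_S\le2h$ and $dn/h^3\le20n^3/h^4\le20$.

*The piece $NN^{\mathsf T}$.* On $\mathcal G$, its diagonal entries are at most $\epsilon^2\ell/h$, and its other entries are at most $\epsilon^2\ell^2h^{-3/2}$ in absolute value. Let $I_T=\min(|T\cap\tilde T|,2n)$ and $d'=\min(d,n)$. By (7) and (9), $\|I_T\|_{2d}\le C(n^{1/2}+d')$. Hence
$$\Lambda_d(NN^{\mathsf T})\le\epsilon^4\ell^4\Big\|\frac{I_T}{h^2}+\frac{I_T^2}{h^3}\Big\|_d\le C\epsilon^4\ell^4\,\frac{d'}{n}.$$

Every piece satisfies (6), and the theorem follows. ∎

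### A.4 Proof of Theorem 3

The Jensen step below is due to Schramm and Wein (2022). The recursion for comparing two planted models follows Rush et al. (2023).

*The priors.* Fix an integer $L\ge1/(a-1)$. Put $\epsilon=n^{-\eta}$ and $h=\epsilon k$, where $0<\eta<\min\{b-1/2,\ \delta/(2L+2)\}$. Then $n^{1/2}\le h\le n$.

In both regions, independently give each non-hub coordinate a uniform sign and a class. Each of the classes $1,\dots,L$ has probability $h/q$, and class $0$ has the remaining probability. In $\mathbb R^{2q}$, let $o_v$ be the coordinate vector of the hub of region $v$, and let $s_{v,l}$ be the signed indicator of class $l$ in that region. Under prior $\iota\in\{0,1\}$, set $\Sigma=I+H+H^{\mathsf T}$, where
$$H=\sum_{v=1}^2\Big(\frac{\epsilon}{n^{1/2}}\,o_vs_{v,1}^{\mathsf T}+\frac\epsilon h\sum_{l<L}s_{v,l}s_{v,l+1}^{\mathsf T}\Big)+\iota\,\frac\epsilon h\,s_{1,L}s_{2,L}^{\mathsf T}.$$
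Condition on all $2L$ class sizes lying in $[h/2,2h]$. This event has probability $1-O(e^{-ch})$.

The alternative joins the hubs by a path of hidden vectors, and the null cuts the middle link. We have $\|\Sigma-I\|=O(\epsilon)$. Each $\Omega_v-I$ is supported on at most $2Lh+1\le k$ coordinates, so (C1) holds.

In the orthonormal basis obtained by normalizing $o_v,s_{v,1},\dots,s_{v,L}$, the nontrivial block of $\Sigma_v$ is tridiagonal. The corner entry of its inverse is, up to sign, the product of the superdiagonal entries divided by the determinant. It has order $\epsilon^L(h/n)^{1/2}$. Under the alternative, therefore,
$$|\rho_{11}|\asymp\epsilon^{2L+1}h/n\gg n^{-\delta}k/n .$$

*Reduction to multigraphs.* Let $D=\lfloor n^{\eta/3}\rfloor$ and $A=U^{\mathsf T}U$. For a loopless multigraph $\alpha$ on the $2q$ coordinates, let $|\alpha|$ be its number of edges, and put $m_\iota(\alpha)=E_\iota\prod_{i<j}\Sigma_{ij}^{\alpha_{ij}}$. Since $\Sigma$ has unit diagonal, the moment generating function of the data is
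$$M_\iota(U)=e^{\|U\|_F^2/2}\sum_\alpha m_\iota(\alpha)A^\alpha/\alpha! .$$
As a formal series, $R=M_1/M_0=\sum_\alpha r(\alpha)A^\alpha/\alpha!$, where $r(0)=1$ and
$$r(\alpha)=m_1(\alpha)-\sum_{\alpha'\le\alpha,\ \alpha'\ne\alpha}\binom{\alpha}{\alpha'}r(\alpha')\,m_0(\alpha-\alpha'). \tag{13}$$

Write $R=\sum_\gamma R_\gamma U^\gamma$. For a polynomial $f$ we have $E_\iota f=M_\iota(\partial)f(0)$, and hence
$$E_1f-E_0f=\sum_{\gamma\ne0}R_\gamma E_0\partial^\gamma f .$$
Under $P_0$, the data are the sum of a matrix of i.i.d. $N(0,1/2)$ entries and an independent matrix. Expand $f$ in Hermite polynomials of the first matrix and apply Jensen's inequality to the second. This gives
$$\operatorname{Var}_0f\ge\sum_{\gamma\ne0}2^{-|\gamma|}(E_0\partial^\gamma f)^2/\gamma! .$$

Let $R^{(d)}$ be the part of $R$ of degree $d$ in $A$. Apply the Cauchy–Schwarz inequality, and then Lemma 1 with one tensor entry for each $\alpha$. For $\deg f\le D$,
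$$\frac{(E_1f-E_0f)^2}{\operatorname{Var}_0f}\le\sum_{d=1}^D4^d\|R^{(d)}\|_H^2\le\sum_{1\le|\alpha|\le D}(24nD)^{|\alpha|}r(\alpha)^2. \tag{14}$$

*Removing the conditioning.* Let $d=|\alpha|$. Unfolding (13) writes $r(\alpha)$ as a signed sum of products of moments, whose multigraphs add up to $\alpha$. The number $c_d$ of products satisfies $c_0=1$ and $c_d\le1+\sum_{j<d}\binom djc_j$. By induction, $c_d\le(2d)^d$.

All moments are bounded by one, and removing the conditioning changes each by $O(e^{-ch})$. The last sum in (14) has $e^{O(D\log n)}$ terms. Its square root therefore changes by at most $e^{O(D\log n)-ch}=o(1)$. From now on we use the unconditioned labels.

*Connected multigraphs.* An edge joining the two hubs never contributes. Let $\alpha$ have $v$ non-hub vertices, $d_0$ edges at hubs, and $d_1$ other edges. Call $\alpha$ *connected* if these $d_1$ edges connect its non-hub vertices.

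Labels are independent, so the moment series, and hence their ratio, factor over edge sets that share no non-hub vertex. Thus $r$ is multiplicative over connected parts. The last sum in (14) is at most $e^\zeta-1$, where $\zeta$ is the same sum over connected $\alpha$ only.

Every non-hub vertex needs a nonzero class, so
$$|m_\iota(\alpha)|\le\bar m(\alpha):=(Lh/q)^v(\epsilon n^{-1/2})^{d_0}(\epsilon/h)^{d_1}.$$
Since $Lh/q\le1$, we have $\bar m(\alpha')\bar m(\alpha-\alpha')\le\bar m(\alpha)$. Hence $|r(\alpha)|\le(2d)^d\bar m(\alpha)$.

A connected multigraph has $v\le d_1+1$, and there are at most $(2q)^v(v+2)^{2d}$ of them with given $d$ and $v$. The contribution to $\zeta$ from given $(d,v,d_1)$ is therefore at most
$$(CD^5\epsilon^2)^d\,\Big(\frac{h^2}{q}\Big)^v\Big(\frac n{h^2}\Big)^{d_1}. \tag{15}$$
We claim that the product of the last two factors is at most one whenever $r(\alpha)\ne0$.

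If $d_1\ge v$, the product is at most $(n/q)^v\le1$, because $h^2\ge n$.

Otherwise $d_1=v-1$, and the non-hub edges form a simple tree. By (13), some $\alpha'\le\alpha$ has $m_1(\alpha')\ne m_0(\alpha')$. The priors agree within regions, so $\alpha'$ contains an edge between the regions and $m_1(\alpha')\ne0$. Sign symmetry forces every non-hub degree in $\alpha'$ to be even. Fix a class assignment under which all edges of $\alpha'$ have nonzero weight.

The non-hub edges of $\alpha'$ form a forest. Take a leaf of the tree that contains the edge between the regions. Its degree in $\alpha'$ is even, so it is adjacent to a hub and has class 1. Both ends of the edge between the regions have class $L$, and the class changes by at most one along each non-hub edge. Hence $d_1\ge L$, and the product equals
$$\frac{h^2}q\Big(\frac nq\Big)^{d_1}\le n^{1-(a-1)L}\le1 .$$

This proves the claim. Since $D^5\epsilon^2\le n^{-\eta/3}$, (15) gives $\zeta\le\sum_{d\ge1}(d+1)^2(Cn^{-\eta/3})^d\to0$. The theorem follows with $c=\eta/3$. ∎

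## Appendix B: Proof of Technical Lemmas

**Proof of Lemma 1.** Let $V=I_n^{\otimes d}$, viewed as a tensor of order $2d$ in the scan indices. The polynomial equals $\langle Q\otimes V,U^{\otimes2d}\rangle$. Its squared norm is
$$\sum_\pi\langle Q,Q^\pi\rangle\langle V,V^\pi\rangle,$$
where $\pi$ runs over permutations of the $2d$ positions. We have $\langle Q,Q^\pi\rangle\le\|Q\|_F^2$ and $\langle V,V^\pi\rangle\ge0$.

Each pairing of the positions arises from $2^dd!$ permutations. For $G\sim N(0,I_n)$, Wick's formula gives
$$\sum_\pi\langle V,V^\pi\rangle=2^dd!\,E|G|_2^{2d}=2^dd!\,n(n+2)\cdots(n+2d-2).$$
This is at most $2^dd!(n+2d)^d$. ∎

**Proof of Lemma 2.** Write the $n$ copies of $(Z,Z')$ as $G+W/\sqrt2$. Here $G$ has i.i.d. $N(0,1/2)$ entries, and $W$ has independent $N(0,I+2\Delta)$ rows and is independent of $G$.

Let $\boldsymbol\xi\in\mathbb R^n$ be the first hub column, and let $G_1$ be the block of $G$ in region 1. Given $\boldsymbol\xi$, the matrix $\boldsymbol\xi\beta^{\mathsf T}+G_1$ has a sufficient statistic with law $N(\sqrt2\,|\boldsymbol\xi|_2\beta,I)$. When $|\boldsymbol\xi|_2^2\le2n$, this statistic can be generated from $z$ by rescaling and adding noise. The same holds in region 2.

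Thus, outside an event of probability $o(1)$, one randomization of $(z,W)$ produces the data under both laws. It suffices to bound the $\chi^2$ divergence for $(z,W)$.

The law of $z$ is the same in the two models. Under the reference, $W$ is standard Gaussian and independent of $z$. Given $\Delta$,
$$E\exp\{\langle U,W\rangle-\|U\|_F^2/2\}=\exp\langle\Delta,U^{\mathsf T}U\rangle .$$
Parseval's identity for Hermite polynomials gives $\chi^2=\sum_{d\ge1}\chi_d$, where
$$\chi_d=\frac{E\|\langle Q_d,(U^{\mathsf T}U)^{\otimes d}\rangle\|_H^2}{(d!)^2},\qquad Q_d=E(\Delta^{\otimes d}\mid z).$$

By the triangle inequality and Hölder's inequality,
$$(E\|Q_d\|_F^2)^{1/2}\le\sum_{i_1,\dots,i_d}\Big(E\prod_{j=1}^d\langle H_{i_j},\tilde H_{i_j}\rangle\Big)^{1/2}\le\Big\{\sum_{i=1}^r\Lambda_d(H_i)^{1/2}\Big\}^d .$$
For $d\le20nF$, Lemma 1, condition (6) and $d!\ge(d/e)^d$ now give $\chi_d\le(6er^2\zeta_n)^d$. These terms sum to $o(1)$.

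For larger $d$, note that for each fixed $\Delta$,
$$\sum_{d\ge0}4^d\,\frac{\|\langle\Delta,U^{\mathsf T}U\rangle^d\|_H^2}{(d!)^2}=\det(I-16\Delta^2)^{-n/2}\le e^{16nF}.$$
Indeed, the left side is the second moment of the likelihood ratio of $N(0,I+4\Delta)^{\otimes n}$ to the standard Gaussian law. Jensen's inequality gives $\chi_d\le4^{-d}e^{16nF}$, and the sum over $d>20nF$ tends to zero. ∎

**Proof of Lemma 3.** Given $z$, the labels remain independent across coordinates. Hence the products $f_j\tilde f_j$ are i.i.d. Let $\varphi$ be the standard normal density. The density of $z_1$ is at least $\varphi/2$, so
$$Ef_1\tilde f_1=E\big[\{E(f_1\mid z_1)\}^2\big]\le2\int\big(Ef_1e^{\mu_1x-\mu_1^2/2}\big)^2\varphi(x)\,dx=2\sum_{i\ge0}\frac{(Ef_1\mu_1^i)^2}{i!}.$$
Applying this to $f_1^2$ gives $Ef_1^2\tilde f_1^2\le2e(Ef_1^2)^2$.

By Bernstein's inequality, a sum of independent centered terms bounded by $K$, with total variance $V$, has $L^d$ norm at most $C\{(dV)^{1/2}+dK\}$. Apply this to $\sum_j(f_j\tilde f_j-Ef_j\tilde f_j)$. ∎
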